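# Quasiconcave Regression on Arbitrary Designs: Optimality of Least Squares and a Computational Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a quasiconcave (and, optionally, increasing) regression function at an arbitrary set of $n$ points in $\mathbb R^d$. We express the minimax risk of every design through a convex peeling number, and prove that the least squares estimator attains it on every design and in every dimension, up to logarithmic factors. We then ask for a single estimator that is nearly minimax under every pointwise upper bound on the regression function. Such an estimator always exists. For $d\le3$ we construct one that runs in polynomial time. For $d\ge4$ none runs in polynomial time if the planted clique conjecture holds, although ours remains nearly optimal when the covariates have $O(\log n)$ digits. For $d\ge10$ there are designs on which least squares beats every low-degree polynomial estimator by a power of $n$.

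## 1 Introduction

A production function $\varphi$ records the output that a firm can obtain from $d$ inputs. Economic theory supplies two qualitative restrictions on it. Extra input never lowers output, and the inputs that suffice for a given output form a convex set. Together they say that $\varphi$ is increasing and quasiconcave. We consider the model
$$Y(x)=\varphi(x)+\varepsilon(x),\qquad x\in\mathcal X,\tag{1}$$
where the design $\mathcal X\subset\mathbb R^d$ consists of $n\ge2$ distinct points and the errors are independent $N(0,1)$. Output is thus measured in units of the noise level. The target is the restriction $\theta$ of $\varphi$ to $\mathcal X$, and the risk of an estimator $\hat\theta$ is $\mathbb E\|\hat\theta-\theta\|^2$. Dividing by $n$ gives the usual mean squared error.

Mukherjee, Patra, Johnson and Morita (2024) introduced the least squares estimator (LSE) for this problem, in the equivalent quasiconvex and decreasing form. For covariates drawn from a density with light enough tails, they bounded its mean squared error by $n^{-2/(d+1)}$ when $d\ge4$. They showed that this rate is minimax for bounded quasiconvex functions under the uniform distribution on a ball, and they left optimality for $d\le3$ open. They also observed that the LSE is inconsistent for a design lying on a sphere. Their algorithm is a mixed integer program that becomes impractical beyond several hundred observations.

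This leaves three questions. How well can $\theta$ be estimated from the design one actually has? Does the LSE do that well? Can an efficient algorithm?

Existing theory answers such questions mainly for regular designs. Han et al. (2019) and Deng and Zhang (2020) obtain minimax rates for isotonic regression on lattices and under nearly uniform sampling. The level set arguments of Kur et al. (2019) and Han (2021) concern random designs. In convex regression the LSE can be suboptimal (Kur et al., 2024; Wang, 2026), and Kur and Putterman (2022) give an efficient alternative for design densities bounded above and below. Minimax risks over star-shaped sets can be described abstractly by local entropy (Yang and Barron, 1999; Prasadan and Neykov, 2024). That description does not evaluate the entropy, and it does not address least squares or running time.

### 1.1 Our contributions

All results hold both with and without monotonicity.

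1. We determine the minimax risk for every design and every envelope $F\ge\theta$, up to a factor $d\log^5n$ and a parametric term (Theorem 3.2).
2. The LSE is minimax for bounded functions on every design, up to a factor $d\log^{11/2}n$ (Theorem 3.4).
3. For $d\le3$, an explicit polynomial-time estimator is nearly minimax for all designs and envelopes at once. In higher dimensions it loses a further factor proportional to the number of digits in the covariates (Theorem 4.2).
4. For $d\ge4$, every polynomial-time estimator loses a factor of nearly $n^{1/6}$, assuming the planted clique conjecture (Theorem 4.3). For $d\ge10$, low-degree polynomials lose a power of $n$ even when the envelope is a known constant (Theorem 4.4).

Planted clique barriers to adaptation are known for isotonic models with unknown permutations (Shah et al., 2019; Pananjady and Samworth, 2022). Here the barrier arises with fully observed covariates in a fixed dimension, and we locate the dimension at which it first appears.

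### 1.2 Organization

Section 2 fixes notation. Section 3 contains the statistical results and Section 4 the computational ones. Section 5 lists open questions. All proofs are in the supplement, whose sections carry the prefix "S".

## 2 Notations and definitions

Write $\Lambda=\log(en)$ and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive universal constants, and $C_d$ depends only on $d$. Their values may change from line to line. We regard vectors in $\mathbb R^n$ as functions on $\mathcal X$.

Let $\mathcal O=[0,\infty)^d$ if monotonicity is imposed, and $\mathcal O=\{0\}$ otherwise. Put $\mathrm{Cv}^\dagger(A)=\operatorname{conv}(A)+\mathcal O$. Let $\mathcal Q^\pm$ be the set of restrictions to $\mathcal X$ of functions whose upper level sets $K$ satisfy $\mathrm{Cv}^\dagger(K)=K$. Let $\mathcal Q$ be the set of its nonnegative elements.

**Definition 2.1.** A *cap* is a set $\{x\in\mathcal X:\xi^\top x\le t\}$, where the linear form $\xi$ is nonnegative on $\mathcal O$. A *cell* is a set $\mathcal X\cap\mathrm{Cv}^\dagger(A)$ with $A\subseteq\mathcal X$ and $1\le|A|\le d+1$. We say that $A$ *spans* the cell.

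We use three facts throughout.

- **(F1)** For $x\in\mathcal X$ and $A\subseteq\mathcal X$, we have $x\notin\mathrm{Cv}^\dagger(A)$ if and only if some cap contains $x$ and misses $A$.
- **(F2)** A vector $z$ lies in $\mathcal Q^\pm$ if and only if each $x\in\mathcal X$ lies in a cap on which $z\le z(x)$.
- **(F3)** There are at most $(n+1)^{d+1}$ caps. If a cap contains more than $k$ points of a set $V$, then some cap inside it contains exactly $k$ points of $V$.

Fact (F1) is the separation theorem. Fact (F2) is the secondary characterization of Mukherjee et al. (2024, Sections 3.2 and 4). It shows that $\mathcal Q^\pm$ is preserved by truncation, by nonnegative scaling and by adding constants. The count in (F3) is Sauer's lemma. For the rest of (F3), represent the cap by a form $\xi$ taking distinct values on $\mathcal X$, and decrease $t$.

## 3 The minimax risk of a design

For an envelope $F\in\mathcal Q$, which may be read as a capacity bound depending on the inputs, let
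$$\mathcal R(F)=\inf_{\hat\theta}\ \sup_{\theta\in\mathcal Q,\ \theta\le F}\ \mathbb E\|\hat\theta-\theta\|^2 .$$
The constant envelope $F\equiv\Gamma$ gives the usual minimax risk $\mathcal R(\Gamma)$ for bounded functions.

### 3.1 Characterization by peeling

Let $k\ge1$ be an integer. Call $x\in S$ *$k$-shallow in $S$* if some cap containing $x$ has at most $k$ points of $S$. Without monotonicity, this says that the halfspace depth of $x$ (Tukey, 1975) is at most $k$. Remove all $k$-shallow points from $S$, and repeat with the remaining set. Let $\pi_{S,k}(x)\ge1$ be the round in which $x$ is removed. For $k=1$ this is convex hull peeling.

**Definition 3.1.** The *peeling number* of $F$ is
$$\Psi(F)=\max_{k\ge1}\ \frac1k\max\big\{|S|:\ S\subseteq\mathcal X,\ \ \pi_{S,k}\le\sqrt k\,F\ \text{ on }S\big\}.$$

The motivation is that $k$ observations resolve a difference of $k^{-1/2}$ in level, and $\sqrt k\,F(x)$ such steps fit below $F(x)$. Both $\Psi$ and $\mathcal R$ are nondecreasing in $F$.

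For $z\in\mathcal Q$, let $v(z)$ be the least $m\ge0$ for which
$$z=\sum_{j=1}^m c_j\,\mathbf 1_{\mathrm{Cv}^\dagger(\{x_1,\dots,x_j\})},\qquad c_j\ge0,\quad x_j\in\mathcal X.\tag{2}$$
Every vector of this form lies in $\mathcal Q$. Listing $\mathcal X$ in decreasing order of $z$ shows that $v(z)\le n$. In the manner of Birgé and Massart (2001), define
$$\check\theta\in\operatorname*{arg\,min}_{z\in\mathcal Q}\ \big\{\|Y-z\|^2+240\,\Lambda\,v(z)\big\}.$$
The minimum exists because each set $\{v\le m\}$ is a finite union of closed cones.

**Theorem 3.2.** *For every design and all $F,\theta\in\mathcal Q$,*
$$\mathcal R(F)\ge c\,\Lambda^{-2}\,\Psi(F)\qquad\text{and}\qquad \mathbb E\|\check\theta-\theta\|^2\le Cd\,\Lambda^3\,\{\Psi(\theta)+1\}.$$
*In particular, $\mathcal R(F)\le Cd\Lambda^3\{\Psi(F)+1\}$.*

A simpler quantity gives a first idea of the size of $\Psi$. Let $h(A)$ be the largest number of points of $A$ such that none lies in $\mathrm{Cv}^\dagger$ of the others.

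**Proposition 3.3.** *We have $\Psi(1)\ge h(\mathcal X)$. If $F\le\mathbf 1_A$, then $\Psi(F)\le\{2h(A)\}^{2/3}|A|^{1/3}$.*

Thus, in fixed dimension, a sequence of designs admits a polynomial rate of convergence for bounded functions exactly when $h(\mathcal X)/n$ decays polynomially. The spherical design of Mukherjee et al. is the extreme case $h(\mathcal X)=n$.

### 3.2 Minimax optimality of the LSE

Let $\hat\theta$ be any minimizer of $\|Y-z\|^2$ over $\mathcal Q^\pm$. Up to a change of sign, this is the estimator of Mukherjee et al. It uses neither a bound on $\theta$ nor the noise level.

**Theorem 3.4.** *For every design, every $\Gamma\ge1$ and every $\theta\in\mathcal Q^\pm$ with $\|\theta\|_\infty\le\Gamma$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le Cd\,\Lambda^{7/2}\,\Psi(\Gamma)\le Cd\,\Lambda^{11/2}\,\mathcal R(\Gamma).$$

The proof rests on the fact that a long peeling can be cut into short ones, so that $\Psi(\Gamma)$ grows at most linearly in $\Gamma$. As a result, no fine scale contributes appreciably more noise than the scale that determines the minimax risk.

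## 4 Computation

Say that an estimator *adapts with factor $\gamma$* on $\mathcal X$ if its risk at every $\theta\in\mathcal Q$ is at most $\gamma\{\mathcal R(\theta)+1\}$. Equivalently, its maximum risk below each envelope $F$ is at most $\gamma\{\mathcal R(F)+1\}$. By Theorem 3.2, $\check\theta$ adapts with factor $Cd\Lambda^5$ on every design. We now ask whether a polylogarithmic factor is attainable in polynomial time.

### 4.1 A polynomial-time estimator

Let $\tau=\sqrt{60d\Lambda}$, and let $\bar Y_A$ be the average of $Y$ over $A$. For nonempty caps $H$ and design points $x$, set
$$t(H)=\max_{\text{cells }T:\ T\cap H\ne\emptyset}\Big[\bar Y_{T\cap H}-\frac{\tau}{\sqrt{|T\cap H|}}\Big]_+,\qquad \tilde\theta(x)=\min_{\text{caps }H\ni x}t(H).\tag{3}$$
Scanning local averages to bound a shape restricted function goes back to Dümbgen (2003). Simplices spanned by the data are also used by Kur and Putterman (2022).

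By (F2), $\tilde\theta\in\mathcal Q$. The caps can be listed by inserting the design points one at a time and testing, by linear programming, both extensions of each cap found so far. Membership in a cell is also a linear program. Hence (3) requires $n^{O(d)}$ linear programs and arithmetic operations.

**Definition 4.1.** Translate and rescale the axes so that $\mathcal X\subset[0,1]^d$, which changes neither caps nor cells. The design has *precision* $b\ge1$ if, for every $A\subseteq\mathcal X$, each design point outside $\mathrm{Cv}^\dagger(A)$ is at distance more than $2^{-b}$ from that set.

Every subset of the grid $\{0,1/N,\dots,1\}^d$ has precision $C_d\log(2N)$. A sample from a bounded density on the cube has precision $O(\log n)$ with probability at least $1-1/n$. Section S.5 verifies both claims.

**Theorem 4.2.** *The estimator $\tilde\theta$ adapts*

*(a) with factor $C\Lambda^8$ on every design, if $d\le3$;*

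*(b) with factor $C_d\,b\,\Lambda^5$ on every design of precision $b$, in any dimension.*

### 4.2 Computational lower bounds

The planted clique conjecture (see Jerrum, 1992; Brennan et al., 2018) is the following statement. For each $\epsilon\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\epsilon}\rceil$ random vertices, with both error probabilities tending to zero. As in Brennan et al., algorithms may sample Gaussian variables and evaluate their densities at unit cost.

**Theorem 4.3.** *Fix $d\ge4$ and $\epsilon\in(0,1/6)$, and assume the planted clique conjecture. There are explicit designs of $n=m^2$ points in $\mathbb R^d$, computable in time polynomial in $n$, such that no randomized polynomial-time estimator adapts on them with factor $n^{1/6-\epsilon}$ for all large $m$.*

Under the conjecture, efficient adaptation on all designs is therefore possible if and only if $d\le3$. The threshold has a geometric source. A polytope with $v$ vertices in $\mathbb R^3$ is a union of $O(v)$ simplices, whereas in $\mathbb R^4$ it may need order $v^2$.

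The next result is unconditional and does not involve adaptation. It concerns low-degree polynomials, a standard restricted model of efficient estimation (Schramm and Wein, 2022).

**Theorem 4.4.** *Let $D\ge5$, $d\ge2D$ and $m\ge16$. There is a design of $n=m^D$ points in $\mathbb R^d$ on which, over the class $\{\theta\in\mathcal Q:\theta\le1\}$,*

*(a) the LSE has maximum risk at most $C_d\Lambda^{7/2}\,n\,m^{-2/3}$;*

*(b) every estimator whose coordinates are polynomials in $Y$ of degree at most $\Delta$, where $\Delta\ge1$, has maximum risk at least $n\,m^{-D/(2D-2)}/(128D\Delta^6)$.*

Since $D/(2D-2)\le5/8<2/3$, the two risks differ by a power of $n$ even when $\Delta$ is a small power of $n$.

## 5 Future work

We have not optimized the logarithmic factors, and the running time of (3) is too large for routine use. Our results concern Gaussian errors and loss at the design points. Versions for heavy-tailed errors and for prediction under an arbitrary covariate distribution would be of interest. For a known constant envelope and $4\le d\le9$, we do not know whether the minimax risk of every design can be attained efficiently.

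---

# Supplement

**Summary.** Section S.1 collects technical lemmas and proves Proposition 3.3. Sections S.2 and S.3 prove Theorems 3.2 and 3.4. Section S.4 reduces Theorem 4.2 to a geometric proposition, which is proved in Section S.5. Section S.6 constructs the hard designs, and Sections S.7 and S.8 prove Theorems 4.3 and 4.4.

## S.1 Some technical results

A set $S\subseteq\mathcal X$ with labels $\ell:S\to\{1,2,\dots\}$ is a *$k$-layering* if each $x\in S$ is $k$-shallow in $\{y\in S:\ell(y)\ge\ell(x)\}$.

**Lemma S.1.** *(a) If $(S,\ell)$ is a $k$-layering and $\ell\le\sqrt k\,F$ on $S$, then $|S|\le k\Psi(F)$.*

*(b) For $t,\Gamma\ge1$, we have $1\le\Psi(t\Gamma)\le3t\,\Psi(\Gamma)$.*

*Proof.* (a) By induction on $l$, all points remaining at the start of round $l$ have labels at least $l$, and those with label $l$ are removed in that round. Hence $\pi_{S,k}\le\ell$.

(b) A singleton gives the first inequality. Suppose that $\pi_{S,k}\le t\Gamma\sqrt k$. Split the rounds into at most $\lceil2t\rceil\le3t$ blocks of at most $\lfloor\Gamma\sqrt k\rfloor$ consecutive rounds. The points removed in one block form a $k$-layering with labels at most $\Gamma\sqrt k$. Apply (a) to each block. ∎

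The next lemma is the standard construction of an ε-net (Haussler and Welzl, 1987).

**Lemma S.2.** *Consider at most $(n+1)^{d+2}$ subsets of a set $W$, each of size at least $k$. Some $U\subseteq W$ with $|U|\le Cd\Lambda|W|/k$ meets all of them.*

*Proof.* If there are no subsets, take $U=\emptyset$. Otherwise $|W|\ge k$, and we choose points greedily. At each step some point lies in at least a fraction $k/|W|$ of the subsets not yet met. ∎

We also need a version of the unique coverage argument of Demaine et al. (2008).

**Lemma S.3.** *Let a nonempty set $S\subseteq\mathcal X$ be covered by a family of its subsets. There are a number $p\ge1$, members $G_1,\dots,G_M$ of the family, and sets $A_j\subseteq G_j$ such that*
$$A_j\cap G_i=\emptyset\ \ (i\ne j),\qquad |A_j|\ge p/4,\qquad Mp\ge c|S|/\Lambda .$$

*Proof.* Cover $S$ greedily, always choosing a member with the most uncovered points. The numbers of newly covered points are nonincreasing. Group the steps into at most $C\Lambda$ phases, according to the interval $(3p/4,p]$ containing this number, where $p$ is a power of $4/3$. Some phase, with $M_0$ steps say, newly covers a set $W$ with $|W|\ge c|S|/\Lambda$. We have $3M_0p/4<|W|\le M_0p$.

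By the greedy rule, each member chosen in this phase has at most $p$ points of $W$. Hence at least $2|W|-M_0p\ge M_0p/2$ points of $W$ lie in exactly one of these members. Let $A_j$ consist of the points of $W$ lying only in the $j$th. Since $|A_j|\le p$, at least $M_0/3$ of the $A_j$ have size at least $p/4$. Keep those. ∎

**Lemma S.4.** *For each $z\in\mathcal Q$ there is $z^*\in\mathcal Q$ with*
$$\|z-z^*\|^2\le C\Lambda\Psi(z)+1\qquad\text{and}\qquad v(z^*)\le Cd\Lambda^2\Psi(z).$$

*Proof.* Let $J=\lceil\log_4n\rceil$ and fix $k\in\{1,4,\dots,4^J\}$. Put $\ell=\lfloor\sqrt k\,z\rfloor$ and $V_l=\{x\in\mathcal X:\ell(x)\ge l\}$. Let $S_k$ be the set of $x$ with $\ell(x)\ge1$ that are $k$-shallow in $V_{\ell(x)}$. Lemma S.1 gives $|S_k|\le k\Psi(z)$. By Lemma S.2, some $U_k\subseteq S_k$ with $|U_k|\le Cd\Lambda\Psi(z)$ meets every set $H\cap V_l\cap S_k$ of size at least $k$, where $H$ is a cap.

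We claim that if $x\notin S_k$ and $l=\ell(x)\ge1$, then $x\in\mathrm{Cv}^\dagger(U_k\cap V_l)$. Otherwise some cap contains $x$ and misses $U_k\cap V_l$. It has more than $k$ points of $V_l$, so by (F3) a cap inside it has exactly $k$. These $k$ points lie in $S_k$. One of them therefore lies in $U_k$, a contradiction.

List $\bigcup_kU_k$ as $x_1,\dots,x_m$ in decreasing order of $z$. Define $z^*$ by (2) with $c_j=z(x_j)-z(x_{j+1})$, where $z(x_{m+1})=0$. Then $0\le z^*\le z$, with equality at every $x_j$, and $v(z^*)$ obeys the stated bound.

By the claim, $z-z^*<k^{-1/2}$ outside $S_k$. Also $U_1=S_1$, because each point of $S_1$ forms a singleton that $U_1$ must meet. Hence $z-z^*<1$ everywhere, and
$$\|z-z^*\|^2\le\sum_{j=1}^J4^{1-j}|S_{4^j}|+n4^{-J}\le4J\Psi(z)+1.\qquad∎$$

**Lemma S.5.** *On an event $\mathcal E$ of probability at least $1-n^{-8}$, we have $\|\varepsilon\|_\infty^2\le60\Lambda$ and*
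$$\langle\varepsilon,z-z'\rangle^2\le60\Lambda\,\{v(z)+v(z')\}\,\|z-z'\|^2\qquad\text{for all }z,z'\in\mathcal Q.$$

*Proof.* If $v(z)+v(z')=m\ge1$, then by (2) the vector $z-z'$ lies in one of $(m+1)n^m$ fixed subspaces of dimension at most $m$. Use $\mathbb P(\chi^2_m>u)\le2^{m/2}e^{-u/4}$ with $u=60\Lambda m$. A union bound over these subspaces, over $m$, and over the $n$ coordinate axes finishes the proof. ∎

*Proof of Proposition 3.3.* For the first claim take $k=1$ and use (F1).

For the second, let $W$ be the set of $k$-shallow points of a subset of $A$. Fix a witnessing cap for each point of $W$, and join two points of $W$ if either lies in the cap of the other. This graph has average degree at most $2k-2$. By Turán's theorem it has an independent set of size at least $|W|/(2k)$. By (F1), that size is at most $h(A)$. So each round of peeling removes at most $2kh(A)$ points.

If $\pi_{S,k}\le\sqrt k\,F$, then $S\subseteq A$ and there are at most $\sqrt k$ rounds. Thus
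$$|S|/k\le\min\{|A|/k,\ 2\sqrt k\,h(A)\}\le|A|^{1/3}\{2h(A)\}^{2/3}.\qquad∎$$

## S.2 Proof of Theorem 3.2

*Lower bound.* Assume $\Psi(F)>0$, let $(k,S)$ attain it, and write $\pi=\pi_{S,k}$. For $x\in S$, let $H_x$ be a cap witnessing its removal. All points of $H_x$ still present in round $\pi(x)$ are removed in that round. Hence $H_x$ contains no $y\in S$ with $\pi(y)>\pi(x)$.

Apply Lemma S.3 to the sets $\{y\in H_x\cap S:\pi(y)=\pi(x)\}$, each of size at most $k$. Let $H_j$ and $l_j$ be the cap and the round belonging to $G_j$, and note that $p\le4k$. For $\omega\in\{0,1\}^M$ define
$$\theta^\omega(x)=\min\Big\{F(x),\ \min_{j:\,x\in H_j}\frac{l_j-\omega_j}{\sqrt k}\Big\}.$$
Then $\theta^\omega\le F$, and $\theta^\omega\in\mathcal Q$ by (F2). If $x\in A_j\cap H_i$ with $i\ne j$, then $l_i>l_j$. Moreover $F\ge l_j/\sqrt k$ on $A_j$. Therefore $\theta^\omega=(l_j-\omega_j)/\sqrt k$ on $A_j$.

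The Varshamov–Gilbert bound gives at least $e^{M/8}$ vectors $\omega$ at mutual Hamming distance at least $M/4$. The corresponding $\theta^\omega$ form a set $\mathcal N_0$ with mutual distances at least $\delta=\{Mp/(16k)\}^{1/2}$. Its diameter is at most $\sqrt{n/k}\le4\sqrt n\,\delta$.

These vectors may differ greatly outside $S$, so we localize. Let $\mathcal N_i$ be a maximal subset of $\mathcal N_{i-1}$ with mutual distances at least $2^i\delta$. After $C\Lambda$ steps one point remains. Hence $|\mathcal N_{i-1}|/|\mathcal N_i|\ge e^{cM/\Lambda}$ for some $i$. Every point of $\mathcal N_{i-1}$ is within $2^i\delta$ of $\mathcal N_i$. So there are $N\ge\max(2,e^{cM/\Lambda})$ vectors with mutual distances in $[r,4r]$, where $r=2^{i-1}\delta\ge\delta$.

Multiply these vectors by $\min(1,c\sqrt{\log N}/r)$. They remain in $\mathcal Q$ and below $F$, and their Kullback–Leibler divergences become at most a small multiple of $\log N$. The inequalities of Le Cam and Fano (Tsybakov, 2009, Theorems 2.2 and 2.5) now give
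$$\mathcal R(F)\ge c\min(\delta^2,\log N)\ge\frac{cMp}{k\Lambda}\ge\frac{c|S|}{k\Lambda^2}=\frac{c\,\Psi(F)}{\Lambda^2}.$$

*Upper bound.* Take $\theta^*$ from Lemma S.4. The definition of $\check\theta$ gives
$$\|\check\theta-\theta\|^2\le\|\theta^*-\theta\|^2+2\langle\varepsilon,\check\theta-\theta^*\rangle+240\Lambda\{v(\theta^*)-v(\check\theta)\}.$$
On $\mathcal E$ the middle term is at most $240\Lambda\{v(\theta^*)+v(\check\theta)\}+\frac14\|\check\theta-\theta^*\|^2$. Rearranging,
$$\|\check\theta-\theta\|^2\le3\|\theta^*-\theta\|^2+960\Lambda\,v(\theta^*)\le Cd\Lambda^3\Psi(\theta)+3 .$$
Comparison with $z=\theta$ shows that $\|\check\theta-\theta\|^2\le4\|\varepsilon\|^2+480\Lambda n$ always. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C$ to the risk. ∎

## S.3 Proof of Theorem 3.4

Put $r=\|\hat\theta-\theta\|$. We have $r^2\le2\langle\varepsilon,\hat\theta-\theta\rangle$. Thus $r\le2\|\varepsilon\|$, and $\mathcal E^c$ contributes at most $C$ to the risk.

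Work on $\mathcal E$ and set $\Gamma'=\Gamma+\sqrt{60\Lambda}$. Then $\|\hat\theta\|_\infty\le\|Y\|_\infty\le\Gamma'$, since otherwise truncation would improve the fit. By Lemma S.1(b), $\psi=\Psi(2\Gamma')$ satisfies $1\le\psi\le C\sqrt\Lambda\,\Psi(\Gamma)$.

For $z\in\mathcal Q$ with $z\le2\Gamma'$, define $z_j=2^{-j}(2^jz)^*$ for $j\ge0$. Lemmas S.4 and S.1(b) give
$$\|z-z_j\|^2\le C\Lambda\,2^{-j}\psi,\qquad v(z_j)\le Cd\Lambda^2\,2^j\psi .$$
The product of these two bounds does not depend on $j$. By Lemma S.5, $|\langle\varepsilon,z_{j+1}-z_j\rangle|\le C\sqrt d\,\Lambda^2\psi$ for every $j$. For $J=\lceil\log_2n\rceil$ we have $|\langle\varepsilon,z-z_J\rangle|\le\|\varepsilon\|\,\|z-z_J\|\le C\Lambda\psi$. Summing,
$$|\langle\varepsilon,z-z_0\rangle|\le C\sqrt d\,\Lambda^3\psi .$$

Apply this to $z=\hat\theta+\Gamma'$ and $z'=\theta+\Gamma'$. Then apply Lemma S.5 to $z_0-z_0'$, whose norm is at most $r+C\sqrt{\Lambda\psi}$. We obtain
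$$r^2\le C\sqrt d\,\Lambda^3\psi+C\sqrt{d\Lambda^3\psi}\,\big(r+\sqrt{\Lambda\psi}\big).$$
Hence $r^2\le Cd\Lambda^3\psi\le Cd\Lambda^{7/2}\Psi(\Gamma)$. The second inequality of the theorem follows from Theorem 3.2. ∎

## S.4 Proof of Theorem 4.2

Call a labelled set $(S,\ell)$ *$k$-thin* if, for every $l$, each cell spanned by points of $S$ with labels at least $l$ contains at most $k$ points of $S$ with labels at most $l$.

**Proposition S.6.** *Let $(S,\ell)$ be $k$-thin, with $\ell\le\sqrt k\,F$ on $S$. Then $|S|\le C_d\,\beta\,k\,\Psi(F)$, where we may take $\beta=\Lambda^3$ if $d\le3$, and $\beta=b$ if the design has precision $b$.*

We deduce the theorem by finding a large thin set among the points where $\tilde\theta$ is inaccurate.

There are at most $(n+1)^{2d+2}$ pairs of a cell and a cap. With probability at least $1-n^{-8}$, all nonempty intersections therefore satisfy
$$|\bar\varepsilon_{T\cap H}|\le\tau\,|T\cap H|^{-1/2}.\tag{4}$$
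Under (4), the cap supplied by (F2) shows that $\tilde\theta(x)\le\theta(x)$. The cell spanned by $\{x\}$ shows that $\tilde\theta(x)\ge\theta(x)-2\tau$. The same two comparisons give $|\tilde\theta-\theta|\le\tau+\|\varepsilon\|$ always, so the failure of (4) contributes at most $C_d$ to the risk. Assume (4) from now on.

Fix $0<a\le\tau$ and let $E_a=\{x:\theta(x)-\tilde\theta(x)>2a\}$, which we may take to be nonempty. Put $\ell=\lfloor\tilde\theta/a\rfloor+1$. On $E_a$ we have $\tilde\theta<a\ell$ and $\theta>a(\ell+1)$. Let $H_x$ attain the minimum in (3). Then $\ell\le\ell(x)$ on $H_x$.

Let $x\in E_a$, and let the cell $T$ be spanned by points of $E_a$ with labels at least $\ell(x)$. Then $\theta\ge a\{\ell(x)+1\}$ on $T$. If $T$ meets $H_x$, we get
$$a\ell(x)>t(H_x)\ge a\{\ell(x)+1\}-2\tau|T\cap H_x|^{-1/2}.$$
In either case,
$$|T\cap H_x|<4\tau^2/a^2.\tag{5}$$

Apply Lemma S.3 to the cover of $E_a$ by the sets $\{y\in H_x\cap E_a:\ell(y)=\ell(x)\}$. Let $H_j$ and $l_j$ be the cap and the label belonging to $G_j$. The set $S=\bigcup_jA_j$ has at least $c|E_a|/\Lambda$ points.

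Let $T$ be spanned by points of $S$ with labels at least $l$, and suppose that $T$ meets some $A_j$ with $l_j\le l$. By (F1), one of the spanning points lies in $H_j$. This forces $l_j=l$, and that point then lies in $G_j\cap S=A_j$. Since the $A_j$ are disjoint, there are at most $d+1$ such indices $j$. By (5), $(S,\ell)$ is $k$-thin for $k=\lceil4(d+1)\tau^2/a^2\rceil$.

On $S$ we have $\ell\le\theta/a\le\sqrt k\,\theta$. Proposition S.6 thus gives $a^2|E_a|\le C_d\beta\Lambda^2\Psi(\theta)$. Points with error in $(2a,4a]$ contribute at most $16a^2|E_a|$ to the loss. Sum over $a=\tau2^{-j}$, $j\ge1$, until $2a\le n^{-1/2}$. This yields
$$\|\tilde\theta-\theta\|^2\le C_d\,\beta\Lambda^3\,\Psi(\theta)+1 .$$
Finally, $\Psi(\theta)\le C\Lambda^2\mathcal R(\theta)$ by Theorem 3.2. ∎

## S.5 Proof of Proposition S.6

### S.5.1 Dimensions at most three

We first approximate a growing sequence of convex hulls by polytopes with few vertices in total. This step is valid in every dimension.

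**Lemma S.7.** *Let $L\le n$ be a power of two, and let $W_1,\dots,W_L\subseteq\mathcal X$ be disjoint. Suppose that every $k$-layering in their union with labels at most $L$ has at most $B$ points. Then there are sets $P_t\subseteq W_1\cup\dots\cup W_t$ with*
$$\sum_{t=1}^L|W_t\setminus\mathrm{Cv}^\dagger(P_t)|\le C\Lambda B\qquad\text{and}\qquad\sum_{t=1}^L|P_t|\le Cd\Lambda^2B/k .$$

*Proof.* Put $P_0=\emptyset$. We proceed in stages $s=L,L/2,\dots,1$, discarding some points along the way. Stage $s$ defines $P_t$ for the odd multiples $t\le L$ of $s$. For such $t$, the set $P_{t-s}$ is available before the stage begins. We maintain the following invariant: once $P_t$ is defined, every undiscarded point of $W_1\cup\dots\cup W_t$ lies in $\mathrm{Cv}^\dagger(P_t)$.

*Construction of $P_t$.* Start from the undiscarded points of $W_{t-s+1}\cup\dots\cup W_t$ and perform $s$ rounds. In each round, discard every current point lying in a cap that misses $P_{t-s}$ and has at most $k$ current points. Let $Z_t$ be the set discarded in these $s$ rounds.

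Some round starts from a set $V$ and discards a set $W$ with $|W|\le|Z_t|/s$. By Lemma S.2, choose $U_t\subseteq W$ meeting every cap with at least $k$ points of $W$, such that
$$|U_t|\le Cd\Lambda|Z_t|/(sk).\tag{6}$$
Set $P_t=P_{t-s}\cup U_t$.

Suppose that some $x\in V\setminus W$ lies outside $\mathrm{Cv}^\dagger(P_t)$. Then a cap contains $x$ and misses $P_t$. It has more than $k$ points of $V$, because $x$ survived the round. A cap inside it has exactly $k$ points of $V$. These all belong to $W$, so that cap meets $U_t$, a contradiction. The invariant is therefore preserved.

*Counting.* Fix a stage $s$. Give the label $L-t+i\in[L]$ to the points of $Z_t$ discarded in round $i$. Consider such a point and the cap witnessing its removal. The points with an equal or larger label are of two kinds.

- Points of $Z_t$ that were still current in round $i$. The cap has at most $k$ of these.
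- Points of $Z_{t'}$ for $t'<t$ in the same stage. They were undiscarded when the stage began, so they lie in $\mathrm{Cv}^\dagger(P_{t-s})$. By (F1), the cap has none of these.

The points discarded in one stage thus form a $k$-layering, and there are at most $B$ of them. There are at most $C\Lambda$ stages, which proves the first bound.

The set $U_t$ is inherited only by the $s$ sets $P_{t'}$ with $t\le t'<t+s$. By (6), each stage contributes at most $Cd\Lambda B/k$ to $\sum_t|P_t|$. ∎

Now let $d\le3$. Renumber the labels used on $S$ as $1,2,\dots$, keeping their order. This preserves the hypotheses and makes all labels at most $n$. For some power of two $L\le n$, the set $S'=\{x\in S:L\le\ell(x)<2L\}$ has at least $c|S|/\Lambda$ points. On $S'$ we have $L\le\sqrt k\,F$. By Lemma S.1(a), Lemma S.7 applies to $W_t=\{x\in S:\ell(x)=2L-t\}$ with $B=k\Psi(F)$.

The polytope $\operatorname{conv}(P_t)$ is a union of at most $2|P_t|$ simplices with vertices in $P_t$. Indeed, if it is three-dimensional, Euler's formula bounds the number of triangles in a triangulation of its boundary by $2|P_t|-4$, and we cone these from one vertex. The lower-dimensional cases are immediate.

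So $\mathcal X\cap\mathrm{Cv}^\dagger(P_t)$ is a union of at most $2|P_t|$ cells spanned by points of $P_t$. By thinness, each has at most $k$ points of $W_t$. Therefore
$$|S'|\le C\Lambda B+2k\sum_t|P_t|\le C\Lambda^2k\Psi(F),$$
and $|S|\le C\Lambda^3k\Psi(F)$. ∎

### S.5.2 Designs of precision $b$

We use Macbeath regions, as in the cap covering arguments of Ewald et al. (1970) and Bárány and Larman (1988). Let $K_l$ be the closed $2^{-b}$-neighbourhood of $\mathrm{Cv}^\dagger(\{y\in S:\ell(y)\ge l\})$. For $x\in S$ put
$$\mathcal M(x)=\{w:\ x+w\in K_{\ell(x)}\text{ and }x-w\in K_{\ell(x)}\}.$$
This symmetric convex body contains a ball of radius $2^{-b}$. It lies in $[-2,2]^d$, because $K_l\subseteq[-1,\infty)^d$. Hence there is $S'\subseteq S$ with $|S'|\ge|S|/(C_db)$ on which the volume of $\mathcal M(x)$ varies by at most a factor of two. By Lemma S.1(a), it suffices to show that $(S',\ell)$ is a $C_dk$-layering.

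*Choice of a cap.* Fix $x\in S'$ and write $K=K_{\ell(x)}$. By John's theorem, choose affine coordinates in which $x=0$ and $\mathbb B\subseteq\mathcal M(x)\subseteq\sqrt d\,\mathbb B$, where $\mathbb B$ is the unit ball. The polar body $K^\circ$ is compact and contains $0$. For each unit vector $u$, one of the points $\pm2\sqrt d\,u$ lies outside $K$. So $K^\circ$ has width at least $1/(2\sqrt d)$ in every direction. By John's theorem again, it contains a ball of radius $r=1/(4d^{3/2})$ about some point $\xi$. That is,
$$\xi^\top y+r\|y\|\le1\qquad\text{for all }y\in K.\tag{7}$$
The form $\xi$ is bounded above on $K$, so $-\xi$ is nonnegative on the directions of $\mathcal O$. Thus $H=\{y\in\mathcal X:\xi^\top y\ge0\}$ is a cap containing $x$.

*Counting its points.* Let $I=\{y\in H\cap S':\ell(y)\ge\ell(x)\}$, and take $y\in I$. By (7), $\|y\|\le1/r$. If $w\in\mathcal M(y)$, then $y\pm w\in K$, and adding the two instances of (7) gives $\|w\|\le1/r$. Thus $\mathcal M(y)$ lies in $\mathbb B/r$ and has at least half the volume of $\mathbb B$. It cannot lie in a thin slab, so by symmetry it contains $\rho\mathbb B$ for some $\rho=\rho(d)>0$.

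Cover $\mathbb B/r$ by $C_d$ cubes of diameter at most $\rho$. Consider a cube that meets $I$, and let $l$ be the largest label of a point of $I$ in it. The cube is then contained in $K_l$. Apply Carathéodory's theorem to each of its corners. This gives a set $A$ of at most $2^d(d+1)$ points of $S$, with labels at least $l$, such that the cube lies within $2^{-b}$ of $\mathrm{Cv}^\dagger(A)$ in the original metric.

By Definition 4.1, the design points in the cube belong to $\mathrm{Cv}^\dagger(A)$. They are therefore covered by $C_d$ cells spanned by points of $A$. By thinness, each such cell has at most $k$ points of $S$ with labels at most $l$. So the cube has at most $C_dk$ points of $I$. Summing over the cubes gives $|I|\le C_dk$. ∎

*The examples after Definition 4.1.* On the integer grid $\{0,\dots,N\}^d$, Cramer's rule describes $\mathrm{Cv}^\dagger(A)$ by inequalities with integer coefficients of size at most $(2N)^{C_d}$. A grid point violating one of them violates it by at least $1$, which gives the first claim.

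For a sample, Carathéodory's theorem lets us assume $|A|\le d+1$. The points of the cube at distance in $(0,\eta]$ from a convex set have volume at most $C_d\eta$. A union bound over $O(n^{d+2})$ choices of $A$ and of another sample point gives the second claim.

## S.6 The hard designs

The construction lifts a tropical point configuration (Develin and Sturmfels, 2004) to Euclidean space. Let $D,m\ge2$ and $\mu=6D$. Define linear forms $\alpha_j$, $-D\le j\le D$, on $\mathbb Z^D$ by
$$\alpha_0=0,\qquad\alpha_s(u)=u_s-m\sum_{t\ne s}u_t,\qquad\alpha_{-s}(u)=-Dm^2u_s\qquad(s\in[D]).$$
The design $\mathcal X_{m,D}\subset\mathbb R^{2D}$ consists of the $n=m^D$ distinct points
$$X_u=\big(-\mu^{\alpha_1(u)},\dots,-\mu^{\alpha_D(u)},\ \mu^{\alpha_{-1}(u)},\dots,\mu^{\alpha_{-D}(u)}\big),\qquad u\in[m]^D.$$
For $d>2D$ we append zero coordinates. For fixed $D$, each coordinate is a rational number with $O(m^3)$ digits. We identify $X_u$ with $u$. A *line* means an axis-parallel line of $[m]^D$, and $e_s$ is the $s$th unit vector.

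**Lemma S.8.** *(a) Every line is a cap. Hence the indicator of the complement of any union of lines belongs to $\mathcal Q$.*

*(b) Let $A=A_1\times\dots\times A_D$ with all $|A_s|\le r$. If $F\le\mathbf 1_A$, then $\Psi(F)\le6D\,r^{D-2/3}$.*

*Proof.* (a) Fix $u$ and $s$, and write $\delta=w-u$. The condition
$$1+\sum_{t=1}^D\mu^{\alpha_{-t}(\delta)}\le(D+1)\,\mu^{\alpha_s(\delta)}\tag{8}$$
has the form $\xi^\top X_w\le-1$ with $\xi\ge0$, so it defines a cap. There are three cases.

- If $\delta$ is a nonnegative multiple of $e_s$, then (8) holds.
- If some $\delta_t<0$, the left side exceeds $\mu^{Dm^2}$, while $\alpha_s(\delta)\le Dm^2-1$. So (8) fails.
- If $\delta\ge0$ and $\delta_t>0$ for some $t\ne s$, then $\alpha_s(\delta)\le-1$. So (8) fails.

Taking $u_s=1$ gives a whole line. The second assertion follows from (F2).

(b) Suppose that $w_{\pm s}-u$ is a positive multiple of $\pm e_s$ for each $s\in[D]$, and that all coordinates of $w_0-u$ are positive. We show that $X_u$ lies in the convex hull of the $2D+1$ points $X_{w_j}$.

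The definition of the forms gives $\alpha_j(w_j-u)\ge\alpha_i(w_j-u)+1$ whenever $i\ne j$. So the matrix with entries $\mu^{\alpha_i(w_j-u)-\alpha_j(w_j-u)}$ equals $I+E$, where $E$ has absolute row sums at most $2D/\mu=1/3$. By the Neumann series, the solution of $(I+E)g=\mathbf 1$ has all $g_j\ge1/2$. The positive weights $p_j=g_j\mu^{-\alpha_j(w_j-u)}$ then satisfy
$$\sum_jp_j\,\mu^{\alpha_i(w_j)}=\mu^{\alpha_i(u)}\qquad\text{for all }i.$$
The case $i=0$ says that the weights sum to one. The other cases say that $\sum_jp_jX_{w_j}=X_u$.

Partition $A$ into at most $Dr^{D-1}$ diagonals, along which every coordinate advances to the next element of its set $A_s$. At most $Dr^{D-1}$ lines meet $A$. Let $S\subseteq A$ have no point in the convex hull of the others. By what we just proved, each point of $S$ is the first or last point of $S$ on some line, or the last on its diagonal. Hence $h(A)\le3Dr^{D-1}$, and Proposition 3.3 applies. ∎

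## S.7 Proof of Theorem 4.3

Use $\mathcal X_{m,2}$, and suppose that a polynomial-time estimator $\bar\theta$ adapts with factor $n^{1/6-\epsilon}=m^{1/3-2\epsilon}$. We build a planted clique test for graphs on $N$ vertices with clique size $r=\lceil N^{1/2-\epsilon}\rceil$. Take two disjoint sets of $m=\lfloor N/2\rfloor$ vertices, and index the pairs between them by $[m]^2$.

We convert edges to Gaussian variables in the manner of Ma and Wu (2015). Let $\lambda=1/\log m$, let $\phi_\lambda$ be the $N(\lambda,1)$ density, and put $g=2\phi_0-\phi_\lambda$. The function $g$ integrates to one and is negative only beyond $(\log2)/\lambda$. Its negative part therefore has mass $\delta\le e^{-c\log^2m}$ for large $m$.

Independently for each pair $u$, draw $Y(u)$ from $\phi_\lambda$ if the edge is present, and from $g_+/(1+\delta)$ otherwise. The latter draw uses rejection sampling from $\phi_0$ with acceptance probability at least $1/2$. With probability tending to one, $\log^2m$ trials suffice for all pairs. A fair edge then produces a variable within total variation distance $\delta$ of $N(0,1)$.

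Up to total variation $o(1)$, the vector $Y$ thus follows model (1). Without a clique, $\theta=0$. Given a clique meeting the two vertex sets in $A_1$ and $A_2$, we have $\theta=\lambda\mathbf 1_{A_1\times A_2}$. This vector lies in $\mathcal Q$ by Lemma S.8(a). With probability tending to one, $|A_1|,|A_2|\ge r/3$, so that $\|\theta\|\ge\lambda r/3$.

In both cases, Lemma S.8(b) and Theorem 3.2 give $\mathcal R(\theta)+1\le C_d\Lambda^3r^{4/3}$. Since $r^{2/3}\ge m^{1/3-2\epsilon/3}$, the risk in model (1) satisfies
$$\mathbb E\|\bar\theta-\theta\|^2\le C_d\,m^{1/3-2\epsilon}\Lambda^3r^{4/3}=o(\lambda^2r^2).$$
Declare a clique when $\|\bar\theta\|>\lambda r/6$. By Markov's inequality both error probabilities tend to zero, contradicting the conjecture. ∎

## S.8 Proof of Theorem 4.4

Use $\mathcal X_{m,D}$. Part (a) follows from Theorem 3.4 and Lemma S.8(b) with $r=m$.

For part (b) we use the following result of Schramm and Wein (2022, Fact 1.1, Theorem 2.2 and Section 2.5). Let $Y=\theta+\varepsilon$, where $\theta$ is a bounded random vector and $\varepsilon$ is an independent standard Gaussian vector. For each index $u_0$ and each polynomial $f$ of degree at most $\Delta$,
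$$\mathbb E\{f(Y)-\theta(u_0)\}^2\ \ge\ \mathbb E\,\theta(u_0)^2-\sum_{t=0}^\Delta\ \sum_{\{u_1,\dots,u_t\}}\kappa\big(\theta(u_0),\theta(u_1),\dots,\theta(u_t)\big)^2.\tag{9}$$
Here the inner sum is over multisets of indices, and $\kappa$ is the joint cumulant. Their bound also divides each term by a product of factorials, which we have dropped.

Let $q=m^{-1/(2D-2)}$ and $\lambda^2=1/(64D\Delta^6)$. Declare each line *open* independently with probability $q$. Put $\theta(u)=\lambda$ if all $D$ lines through $u$ are open, and $\theta(u)=0$ otherwise. Then $\theta\le1$, and $\theta\in\mathcal Q$ by Lemma S.8(a).

Let $\nu$ be the number of lines passing through at least one of $u_0,\dots,u_t$. The cumulant is a sum over partitions of $\{0,\dots,t\}$. A partition with $j$ blocks contributes $\pm(j-1)!$ times a product of moments, and this product is at most $\lambda^{t+1}q^\nu$. There are at most $(t+1)^{t+1}$ ordered partitions. Hence, for $0\le t\le\Delta$,
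$$|\kappa|\le(t+1)^{t+1}\lambda^{t+1}q^\nu\le(2\Delta)^{2t}\lambda^{t+1}q^\nu .$$

The cumulant vanishes if its arguments split into two independent groups. So we need only consider multisets that can be ordered with each $u_j$, $j\ge1$, on a line through an earlier point. Such a $u_j$ is specified by an earlier point (at most $\Delta$ choices), a direction $s$ ($D$ choices), and its $s$th coordinate.

That coordinate either has occurred before in position $s$ (at most $\Delta$ choices) or is new (at most $m$ choices). If it is new, the other $D-1$ lines through $u_j$ are new as well. Since $D$ lines pass through $u_0$, summing over these multisets gives
$$\sum q^{2\nu}\le q^{2D}\big\{D\Delta(\Delta+mq^{2D-2})\big\}^t\le q^{2D}(2D\Delta^2)^t .$$

The double sum in (9) is therefore at most
$$\lambda^2q^{2D}\sum_{t\ge0}(32D\Delta^6\lambda^2)^t=2\lambda^2q^{2D}.$$
Since $\mathbb E\,\theta(u_0)^2=\lambda^2q^D$ and $q^D\le m^{-1/2}\le1/4$, the right side of (9) is at least $\lambda^2q^D/2$. Summing over $u_0$ bounds the average risk under this prior, and hence the maximum risk, from below by $n\,m^{-D/(2D-2)}/(128D\Delta^6)$. ∎
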